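\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[hidelinks]{hyperref}

\setlist{nosep}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\se}{\widehat{\operatorname{se}}}
\newcommand{\ii}{\mathrm{i}}

\title{Blinded Sampling of Costly Outcomes in Block-Randomized Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a costly trial outcome is measured in a subsample, the more variable arm should be sampled more often. Wang, Zhang, Yang, and Li quantified the variance $G_\sigma$ that a blinded statistician loses by using one sampling probability for both arms. We ask whether blinding forces this loss. Under randomization in known permuted blocks it does not, because a measured outcome carries information about the assignments of the other members of its block. We identify the efficiency bound over all blinded adaptive designs and all estimators, and we give a blinded procedure that approaches it. Whenever $G_\sigma>0$ and the oracle probabilities are not truncated, the bound is strictly better than that of every common sampling probability. With general baseline variables and overlapping arms, we determine the improvement up to constants for every block length $b$. The remaining loss lies between two soft-thresholded differences of the residual standard deviations, and it is exactly zero below a threshold. When the residual distributions do not depend on baseline variables, an exact formula follows from a noisy version of Shepp's urn problem. It is explicit for pairs and gives the sharp constant in the $b^{-1/2}$ decay of the improvement. Weighting by the recorded sampling probabilities gains only $O(b^{-1})$. In pairs, half of $G_\sigma$ is removed for normal outcomes with equal means and a standard deviation ratio of 1.5. All of it is removed for binary outcomes with both event rates between 36\% and 64\%.
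\end{abstract}

\section{Introduction}

An outcome that needs an assay, a central reading, or an adjudication committee may be affordable for only part of a trial. The efficient two-phase design samples each participant with probability proportional to the residual standard deviation of the outcome \citep{Gilbert2014}. This standard deviation can depend on the arm, so the rule appears to require the randomization code.

\citet{Wang2026} studied the problem for a statistician who does not have the code. Their Theorem~8 separates two losses. The first comes from using a pooled prediction in the estimator and concerns the final analysis. The second, $G_\sigma$, comes from using the same sampling probability in both arms and concerns the design. With constant residual standard deviations and a fraction $\rho$ of outcomes measured, $G_\sigma=(\sigma_1-\sigma_0)^2/\rho$.

A blinded design need not sample the two arms at the same rate, however. Suppose that participants are randomized in pairs and that one member of a pair has been measured. If the outcome looks typical of the less variable arm, the partner probably belongs to the more variable arm and is worth measuring. No treatment code is used in this decision. We ask how much of $G_\sigma$ the best blinded design can remove when the trial is randomized in permuted blocks.

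It is well known that blocks leak information. \citet{Blackwell1957} studied an investigator who guesses the next assignment from earlier ones. Blinded outcomes and block membership have been used to estimate the within-arm variance \citep{Xing2005}, to assess the size of the treatment effect \citep{Meulen2005,Miller2009}, and to predict event times \citep{Donovan2007}. Our learning step uses the same source of information. We are not aware of earlier work that uses it to select outcomes for measurement, or that improves on $G_\sigma$.

Efficiency bounds for adaptive experiments were given by \citet{Armstrong2022}, and \citet{Li2026} showed that a design enters the bound through its average allocation. Our lower bound follows this principle. In those papers the experimenter chooses the arm. Here the arm is hidden, and the main task is to find which allocations can be reached. This leads to the distance between two shuffled samples whose compositions differ in one place \citep{Han2024,Shvets2026}. It also leads to the urn problem of \citet{Shepp1969}, with each draw observed through noise. A different kind of uncertainty in that problem was studied by \citet{Glover2019}.

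We have three main results. First, the efficiency bound for the whole trial is the value of a design problem for one block, and a blinded procedure approaches it. Second, one measure $\ell_b$ of the separation between the arms determines, up to constants, how unequally the arms can be sampled. This gives matching bounds on the part of $G_\sigma$ that can be removed, and a threshold below which a blinded design is as efficient as the unblinded oracle. Third, when the residual distributions do not depend on baseline variables, we obtain the exact loss, solve the case of pairs, and find the limit for long blocks. We also show that the gain is of smaller order if outcomes are weighted by their recorded sampling probabilities.

Section~\ref{sec:design} defines the designs, and Section~\ref{sec:estimation} gives the efficiency bound and the estimator. Section~\ref{sec:cost} evaluates the bound. Section~\ref{sec:numbers} contains numerical examples, and Section~\ref{sec:discussion} describes limitations. All proofs are collected in Appendix~\ref{app:proofs}.

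\section{Trial and sampling design}
\label{sec:design}

The trial has $N$ blocks of even length $b$, and $n=bN$. The vectors $(X_i,Y_i^0,Y_i^1)$ of baseline variables and potential outcomes are independent and identically distributed, with $X_i$ Euclidean and $\E(Y^a)^2<\infty$. In each block a uniformly chosen half receives $A_i=1$ and the other half $A_i=0$, independently of these vectors and of the other blocks. Write
\[
S_i=2A_i-1,\qquad Y_i=Y_i^{A_i},\qquad W_i=(X_i,Y_i).
\]
Let $P_a$ be the law of $(X,Y^a)$ and let $P=(P_0,P_1)$. The estimand is $\Delta=\E(Y^1-Y^0)$. Let $q_a(x)$ and $\sigma_a^2(x)$ be the conditional mean and variance of $Y^a$ given $X=x$, and put $d=q_1-q_0$ and $s=(\sigma_0^2+\sigma_1^2)/2$. We assume $\E s(X)>0$ and often omit the argument $X$.

The statistician knows the baseline variables and the block membership of all participants. A \emph{blinded design} repeatedly either stops or selects one more outcome to measure. Each decision may depend on this information, on the outcomes already measured, and on random numbers independent of the trial. Let $R_i$ indicate that $Y_i$ is measured. The design has budget $\rho\in(0,1)$ if $\E\sum_iR_i\le\rho n$ under every $P$. The assignments are revealed after sampling ends and may then be used for estimation.

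A \emph{block rule} is a blinded design for a single block. Its inclusion probabilities are
\[
\pi_a(x)=\frac1b\sum_{i=1}^b\Prb(R_i=1\mid A_i=a,X_i=x),
\qquad
\bar\pi=\frac{\pi_1+\pi_0}2,
\qquad
\delta=\frac{\pi_1-\pi_0}2.
\]
Let $\Pi_b$ be the set of pairs $\pi=(\pi_0,\pi_1)$ produced by block rules under $P$. It is convex, because a rule can be chosen at random. It contains all pairs with $\delta=0$, which are produced by independent Bernoulli draws.

For example, take 500 pairs with centered normal outcomes, $\sigma_0=1$, and $\sigma_1=1.5$. Measure one member of each of 250 pairs, and measure the partner when the first outcome lies in $[-1,1]$. On average this measures about 210 treated participants and 187 controls. Thus $\delta>0$, although no assignment has been seen.

\section{Treatment effect estimation}
\label{sec:estimation}

If arm $a$ were sampled independently with probability $\pi_a(X)$, the efficient asymptotic variance would be \citep{Hahn1998,Gilbert2014}
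\begin{equation}
V(\pi)=\Var\{d(X)\}+2\sum_{a=0}^1\E\left\{\frac{\sigma_a^2(X)}{\pi_a(X)}\right\},
\label{eq:V}
\end{equation}
where $0/0=0$. Call $\pi\in\Pi_b$ \emph{feasible} if $\E\bar\pi\le\rho$, and define
\[
V_b^*=\inf\{V(\pi):\pi\text{ is feasible}\}.
\]

The best block rule depends on $P$, which must be learned without the code. Put $M=(P_1+P_0)/2$ and $D=(P_1-P_0)/2$. Two members of a block have $\E(S_1S_2)=-1/(b-1)$, so $(W_1,W_2)$ has law
\begin{equation}
M\otimes M-\frac{D\otimes D}{b-1}.
\label{eq:pairlaw}
\end{equation}
This law determines $M$, and it determines $D$ up to sign. The sign is not needed, because exchanging the arms changes neither the variance nor the expected cost of a block rule.

Algorithm~\ref{alg:design} applies this observation to rounded data. Let $[\,\cdot\,]$ round each coordinate toward zero to a multiple of $2^{-k}$ and truncate it at $\pm k$. The values of $[X]$ define finitely many strata. Among participants outside the initial blocks, let $\widehat p_x$ be the proportion in stratum $x$. Let $n_{ax}$, $\bar Y_{ax}$, and $\widehat\sigma_{ax}^2$ be the number, mean, and variance of their measured, unrounded outcomes in arm $a$ and stratum $x$. We use
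\begin{equation}
\widehat\Delta=\sum_x\widehat p_x(\bar Y_{1x}-\bar Y_{0x}),
\qquad
\se^2=\sum_{a,x}\frac{\widehat p_x^{\,2}\widehat\sigma_{ax}^2}{n_{ax}}
+\frac1n\sum_x\widehat p_x(\bar Y_{1x}-\bar Y_{0x}-\widehat\Delta)^2,
\label{eq:estimator}
\end{equation}
with undefined terms set to zero.

\begin{algorithm}[t]
\caption{Blinded sampling within blocks}
\label{alg:design}
\begin{enumerate}[label=\arabic*.,leftmargin=2em,itemsep=2pt]
\item Fix a rounding level $k$ and $\zeta\in(0,\rho/3)$. End all sampling if $\lfloor\rho n\rfloor$ outcomes have been measured.
\item Measure every outcome in the first $\lceil\sqrt N\rceil$ blocks.
\item Among pairs of laws on the rounding grid with a common $X$-marginal, let $\widehat P$ minimize the Euclidean distance between \eqref{eq:pairlaw} and the empirical law of $([W_1],[W_2])$ in these blocks.
\item Consider block rules that measure the whole block with probability $\zeta$ and otherwise follow any rule based on rounded data. Choose one that minimizes $V$ subject to $\E\bar\pi\le\rho-\zeta$, with both quantities computed under $\widehat P$.
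\item Apply the chosen rule independently to the remaining blocks. After unblinding, compute \eqref{eq:estimator}.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Efficiency bound for blinded designs]
\label{thm:bound}
Fix $b$, $\rho$, $P$, and $\eta>0$, and let $N\to\infty$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item There is a smooth submodel $P^t$ with bounded scores and $P^0=P$ such that all blinded designs with budget $\rho$ and all estimators $\widetilde\Delta_n$ satisfy
\[
\lim_{h\to\infty}\liminf_{n\to\infty}\sup_{|t|\le h/\sqrt n}
n\,\E_t\{\widetilde\Delta_n-\Delta(P^t)\}^2\ge V_b^*-\eta.
\]
\item Under Algorithm~\ref{alg:design}, $(\widehat\Delta-\Delta)/\se\overset{d}{\longrightarrow}N(0,1)$ for every $k$ and $\zeta$. If $\zeta$ is small enough and $k$ is then large enough, $\Prb(n\,\se^2\le V_b^*+\eta)\to1$.
\end{enumerate}
\end{theorem}

The designs in part (i) may move between blocks, return to earlier blocks, and be tailored to $P$. Part (ii) shows that $V_b^*$ can be approached without the code. It remains to evaluate this bound.

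\section{Cost of blinding under block randomization}
\label{sec:cost}

Let $K_T=\E(\sigma_0+\sigma_1)/2$ and $K_S=\E\sqrt s$. The best arm-specific probabilities are $\pi_a^T=\rho\sigma_a/K_T$, and the best common probability is $\pi^S=\rho\sqrt s/K_S$. As in Theorem~8 of \citet{Wang2026}, we consider the case without truncation. Throughout this section, for some $\epsilon>0$,
\begin{equation}
\epsilon\le\pi_0^T(X),\ \pi_1^T(X),\ \pi^S(X)\le1-\epsilon
\quad\text{almost surely}.
\label{eq:interior}
\end{equation}
The corresponding variances and their difference are
\[
V_T^*=\Var(d)+\frac{4K_T^2}\rho,
\qquad
V_S^*=\Var(d)+\frac{4K_S^2}\rho,
\qquad
G_\sigma=V_S^*-V_T^*.
\]
The variances in \citet{Wang2026} both contain the further term $\Var(q_0+q_1)$, because their complete-data estimator is unadjusted. The difference $G_\sigma$ is the same. By Theorem~\ref{thm:bound}, the loss that blinding actually forces is
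\[
\Gamma_b=V_b^*-V_T^*\in[0,G_\sigma].
\]

\subsection{Attainable sampling probabilities}

Define $z$ by $dP_1=(1+z)\,dM$ and $dP_0=(1-z)\,dM$, and let
\[
Z_i=z(W_i)=\E(S_i\mid W_i),\qquad \lambda=\E Z^2.
\]
Then $|Z|\le1$ and $\E Z=0$. The number $\lambda$ is zero when the arms have the same law and one when their laws are mutually singular. For $\lambda>0$, let $\ell_b$ be the unique positive solution of
\begin{equation}
\ell=\E\min\left\{|Z|,\frac{Z^2}{b\ell}\right\},
\label{eq:ell}
\end{equation}
and put $\ell_b=0$ if $\lambda=0$. The quantity $b\ell_b$ is the $K$-function used by \citet{Klass1980} to approximate the mean absolute value of a sum. Substitution shows that
\[
\ell_b=\sqrt{\lambda/b}\qquad\text{whenever }b\lambda\ge1.
\]
In shorter blocks $\ell_b$ can be smaller than $\sqrt{\lambda/b}$, as happens when only rare outcomes distinguish the arms.

\begin{proposition}[Attainable imbalance]
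\label{prop:reach}
Suppose $\lambda<1$. There are universal constants $c\in(0,1/4]$ and $C\ge1$ such that the following hold with
\[
\ell_b^-=c\,\epsilon\,\ell_b,\qquad \ell_b^+=C(1-\lambda)^{-3/2}\ell_b.
\]
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Every $\pi\in\Pi_b$ has $|\delta(X)|\le\ell_b^+$ almost surely.
\item Every pair with $\epsilon\le\bar\pi\le1-\epsilon$ and $|\delta|\le\ell_b^-$ belongs to $\Pi_b$. It is produced by a rule with two waves of measurement.
\end{enumerate}
\end{proposition}

The sign and size of $\delta$ in part (ii) may vary freely with $x$. Two waves therefore achieve the same order of imbalance as fully sequential sampling. Part (i) rests on a total variation bound for shuffled samples. \citet{Han2024} prove a bound of order $b^{-1/2}$ for general families with finite $\chi^2$ diameter. We use a version for two laws that needs no such condition and is matched by part (ii). Some overlap is necessary, since for $\lambda=1$ the last assignment in a block is determined by the other outcomes.

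\subsection{General baseline variables}

Let $\gamma=(\sigma_1^2-\sigma_0^2)/(\sigma_1^2+\sigma_0^2)$ and
\[
H_b=\frac{4K_S^2}{\rho^2}\,\E\min\{\gamma^2(X),\ \ell_b|\gamma(X)|\}.
\]

\begin{theorem}[Cost of blinding for every block length]
\label{thm:cost}
Suppose $\lambda<1$. For every even $b$, the remaining loss satisfies
\begin{equation}
\E\left(|\sigma_1-\sigma_0|-\frac{2K_T}\rho\ell_b^+\right)_+^2
\le\Gamma_b\le
\frac1\epsilon\,\E\left(|\sigma_1-\sigma_0|-\frac{2K_T}\rho\ell_b^-\right)_+^2,
\label{eq:soft}
\end{equation}
and the part of $G_\sigma$ that is removed satisfies
\begin{equation}
\frac{c\epsilon}2H_b\le G_\sigma-\Gamma_b\le\frac{C}{(1-\lambda)^{3/2}}H_b.
\label{eq:gain}
\end{equation}
\end{theorem}

\begin{corollary}[Partial and complete recovery]
\label{cor:free}
Suppose $\lambda<1$ and $G_\sigma>0$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item For every even $b$, $\Gamma_b<G_\sigma$. As $b\to\infty$, $G_\sigma-\Gamma_b\asymp b^{-1/2}$.
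\item $\Gamma_b=0$ if $\|\pi_1^T-\pi_0^T\|_\infty\le2\ell_b^-$, and only if $\|\pi_1^T-\pi_0^T\|_\infty\le2\ell_b^+$.
\end{enumerate}
\end{corollary}

A common probability is thus optimal among blinded designs only when it is also optimal among unblinded designs. The threshold in part (ii) depends on the whole difference between the two outcome laws. In particular, a treatment effect on the mean can help. It is a source of loss for a pooled prediction, but it also makes the arms easier to tell apart.

\subsection{Weighting by the recorded probabilities}

The estimator \eqref{eq:estimator} gives equal weight to the measured outcomes within an arm and stratum. \citet{Wang2026} instead give each participant one Bernoulli draw, with a probability $\pi^{(i)}>0$ determined by the information available at that time, and weight the residual by $1/\pi^{(i)}$. With the true arm-specific means as predictions, the sampling part of $n$ times the variance of their estimator is $4n^{-1}\sum_i\E\{(1/\pi^{(i)}-1)\sigma_{A_i}^2(X_i)\}$. The counterpart of \eqref{eq:V} is therefore
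\[
V_{\mathrm{rec}}=\Var(d)+\frac4n\sum_{i=1}^n\E\left\{\frac{\sigma_{A_i}^2(X_i)}{\pi^{(i)}}\right\}.
\]

\begin{proposition}[Gain with recorded probabilities]
\label{prop:recorded}
If $\lambda<1$, every blinded design of this form with budget $\rho$ satisfies
\[
V_S^*-V_{\mathrm{rec}}\le\frac{10\lambda}{(b-1)(1-\lambda)}\,G_\sigma.
\]
\end{proposition}

The gain is now $O(b^{-1})$, and its share of $G_\sigma$ tends to zero with $\lambda$. Making the probabilities depend on other outcomes in the block also makes the weights more variable, and this cancels the leading part of the gain.

\subsection{Residuals that do not depend on baseline variables}

Exact results are available when
\begin{equation}
Y^a=f(X)+e^a,\qquad e^a\text{ independent of }X.
\label{eq:homog}
\end{equation}
The laws of $e^0$ and $e^1$ may differ in any way, including their means. The condition always holds in a trial without baseline variables. It describes the law at which we evaluate $V_b^*$ and is not imposed on the estimator. The standard deviations are now constants, and we label the arms so that $\sigma_1\ge\sigma_0$.

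Regard a block as an urn with $b/2$ balls of value $+1$ and $b/2$ of value $-1$. Draw $j$ pays $S_j$, but only $Z_j$ is shown. With $T_j=S_1+\dots+S_j$, define
\begin{equation}
\theta_b(\rho)=\sup\left\{\frac{\E T_\tau}{\rho b}:\ \E\tau=\rho b\right\},
\label{eq:theta}
\end{equation}
where $\tau\in\{0,\dots,b\}$ ranges over randomized stopping times of $Z_1,Z_2,\ldots$. Without the noise and the constraint, maximizing $\E T_\tau$ is the problem of \citet{Shepp1969}.

\begin{theorem}[Exact cost of blinding]
\label{thm:exact}
Under \eqref{eq:homog}, with $\theta_b=\theta_b(\rho)$,
\begin{equation}
\Gamma_b=\frac{\{\sigma_1-\sigma_0-\theta_b(\sigma_1+\sigma_0)\}_+^2}{\rho\,(1-\theta_b^2)}.
\label{eq:exact}
\end{equation}
For $b=2$ and $\rho\le1/2$, $\theta_2$ is the unique solution of
\begin{equation}
\theta=\E(-Z-\theta)_+.
\label{eq:pair}
\end{equation}
It is attained by measuring one member in a random subset of pairs and measuring the partner exactly when $Z_1<-\theta_2$.
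\end{theorem}

Setting $\theta_b=0$ in \eqref{eq:exact} returns $G_\sigma=(\sigma_1-\sigma_0)^2/\rho$. Blinding costs nothing exactly when $\theta_b$ is at least the Neyman imbalance
\[
\theta^*=\frac{\sigma_1-\sigma_0}{\sigma_1+\sigma_0}.
\]

For long blocks, let $B$ be a standard Brownian motion and put $B^\lambda_t=B_{t/(1-\lambda t)}$ for $0\le t<1$ and $0\le\lambda\le1$. With $\tau$ ranging over stopping times of $B^\lambda$, define
\[
v_\lambda(\nu)=\sup_{\tau\le1}\E\int_0^\tau(B_t^\lambda-\nu)\,dt,
\qquad
\kappa(\lambda,\rho)=\inf_{\nu\in\mathbb R}\left\{\nu+\frac{v_\lambda(\nu)}\rho\right\}.
\]
Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let
\[
\Psi(x)=\E(x+B_1)_+^3=(x^3+3x)\Phi(x)+(x^2+2)\phi(x).
\]
Let $\alpha=0.8399\ldots$ and $\beta=0.6388\ldots$ be the positive solutions of $\alpha\phi(\alpha)=(1-\alpha^2)\Phi(\alpha)$ and $\beta^3\Phi(\beta)=(1-\beta^2)\phi(\beta)$.

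\begin{theorem}[Long blocks]
\label{thm:long}
Assume \eqref{eq:homog} and $\sigma_1>\sigma_0$. As $b\to\infty$,
\[
\theta_b(\rho)\sim\kappa(\lambda,\rho)\sqrt{\frac\lambda b},
\qquad
G_\sigma-\Gamma_b\sim\frac{2\kappa(\lambda,\rho)(\sigma_1^2-\sigma_0^2)}\rho\sqrt{\frac\lambda b}.
\]
The constant $\kappa(\lambda,\rho)$ is positive and nondecreasing in $\lambda\in[0,1]$. Its two extremes are determined by
\[
v_0(\nu)=\frac{\beta\,\Psi(\nu)}{\Psi(\beta)}-\nu\quad(\nu\le\beta),
\qquad
v_1(\nu)=(1-\alpha^2)\frac{\Phi(\nu)}{\phi(\nu)}-\nu\quad(\nu\le\alpha),
\]
and both functions vanish for larger $\nu$. As $\rho\downarrow0$, $\kappa(0,\rho)\uparrow\beta$ and $\kappa(1,\rho)\uparrow\alpha$.
\end{theorem}

The two extreme stopping problems are classical. They concern the integral of Brownian motion \citep{Miroshnichenko1975} and the Brownian bridge \citep{Shepp1969,Ekstrom2009}. The theorem places every pair of residual laws between them, through the single number $\lambda$. At $\rho=0.4$, the extremes of $\kappa$ are about 0.46 and 0.70.

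\section{Illustration with paired randomization}
\label{sec:numbers}

Take $b=2$ and $\rho\le1/2$. If the partner is measured when the first observation falls in a set $E$, the resulting imbalance $\delta/\rho$ is
\[
\frac{P_0(E)-P_1(E)}{2+P_0(E)+P_1(E)}.
\]
For normal residuals with $\sigma_1>\sigma_0$, the best set is an interval of residuals. For a binary outcome without baseline variables, code the event so that the rates satisfy $p_1>p_0$. The best set is then $\{Y=0\}$, and
\[
\theta_2=\frac{p_1-p_0}{4-p_0-p_1}.
\]
Hence $\Gamma_2=0$ if and only if $(2-p_1)\sigma_1\le(2-p_0)\sigma_0$. The function $(2-p)\sqrt{p(1-p)}$ decreases for $p\ge(7-\sqrt{17})/8=0.3596\ldots$, so blinding costs nothing whenever both rates lie in $[0.36,0.64]$. This includes arbitrarily close rates, for which recorded probabilities recover a vanishing share of $G_\sigma$ (Proposition~\ref{prop:recorded}).

\begin{table}[t]
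\centering
\caption{Cost of blinding in pairs with $\rho\le1/2$, evaluated from Theorem~\ref{thm:exact}. The last column is $1-\Gamma_2/G_\sigma$.}
\label{tab:pairs}
\small
\begin{tabular}{lrrrr}
\toprule
Outcome & $G_\sigma/V_T^*$ & $\theta^*$ & $\theta_2$ & Share removed\\
\midrule
Normal, $\sigma_1=1.5\sigma_0$, $\Delta=0$ & 4.0\% & 0.200 & 0.059 & 50\%\\
Normal, $\sigma_1=1.5\sigma_0$, $\Delta=\sigma_0$ & 4.0\% & 0.200 & 0.108 & 79\%\\
Normal, $\sigma_1=3\sigma_0$, $\Delta=0$ & 25.0\% & 0.500 & 0.150 & 50\%\\
Normal, $\sigma_1=1.1\sigma_0$, $\Delta=0.5\sigma_0$ & 0.2\% & 0.048 & 0.063 & 100\%\\
Binary, $p_1=0.3$, $p_0=0.1$ & 4.4\% & 0.209 & 0.056 & 46\%\\
Binary, $p_1=0.5$, $p_0=0.3$ & 0.2\% & 0.044 & 0.063 & 100\%\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:pairs} gives examples. The first two rows use the standard deviation ratio considered by \citet{Wang2026}. A treatment effect of one control standard deviation raises the share removed from one half to about four fifths. The absolute gain is modest unless the arms differ greatly in variance, because $G_\sigma$ itself is otherwise small.

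\section{Discussion}
\label{sec:discussion}

Withholding the treatment code is a weaker restriction than requiring a common sampling probability. Under permuted blocks, the cost of blinding depends on the block length and on how well one outcome distinguishes the arms. It is strictly below $G_\sigma$ whenever $G_\sigma$ is positive, it can be zero, and it approaches $G_\sigma$ only at the rate $b^{-1/2}$.

The procedure remains blinded in a precise sense. The law of everything the statistician sees is unchanged when $P_0$ and $P_1$ are exchanged, so these data cannot distinguish $\Delta$ from $-\Delta$. They do reveal $|\Delta|$ in large samples, as \citet{Meulen2005} warned. A trial that conceals block membership for this reason is outside our setting.

The gain also depends on the assumption that participants are independent and identically distributed. If members of a block share a center effect or a time trend that is not captured by the strata, selection on the outcome of one member can bias \eqref{eq:estimator}. The estimator of \citet{Wang2026} is unbiased for the complete-data difference without this assumption. Proposition~\ref{prop:recorded} shows how much of the gain that estimator gives up.

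Our attainment result is first order, with $P$ and $b$ fixed. The signal in \eqref{eq:pairlaw} is weak for long blocks or similar arms, and we have not studied the cost of learning it in finite samples. The constants in Theorem~\ref{thm:cost} are not optimized, and the sharp constant for long blocks is known only under \eqref{eq:homog}. Unequal allocation, concealed random block lengths, and postrandomization auxiliary variables need separate treatment.

\appendix
\section{Proofs}
\label{app:proofs}

\begin{lemma}[Selected outcomes]
\label{lem:fresh}
In a blinded design, $R_i$ is a function of $X_i$, $(W_j)_{j\ne i}$, and the random numbers. Given all assignments, baseline variables, random numbers, and previously measured outcomes, the outcome of the next selected participant $i$ has law $P_{A_i}(\cdot\mid X_i)$. If the design uses $X$ only through $[X]$, the same statements hold with $[X]$ in place of $X$.
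\end{lemma}

\begin{proof}
The design does not use $Y_i$ until it has selected $i$, which gives the first statement. Outcomes are independent given the assignments, baseline variables, and random numbers. Under this conditioning, the event that the first selections are $i_1,\dots,i_j,i$ depends only on $Y_{i_1},\dots,Y_{i_j}$. This gives the second statement, and the same argument applies to $[X]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}(i)]
Fix a small $\zeta>0$. The map $\pi\mapsto V(\pi+\zeta)$ is convex and continuous on the $L^2$ closure of the feasible set. That closure is convex and bounded, so the map has a minimizer $\pi^\zeta$ there. Let $v$ be the minimum and $w_a=1/(\pi_a^\zeta+\zeta)$. If $\pi$ is feasible, so is $\rho(\pi+\zeta)/(\rho+\zeta)$, which is a mixture of $\pi$ and the constant $\rho$. Hence $v\ge\rho V_b^*/(\rho+\zeta)$. The first-order condition at $\pi^\zeta$ gives, for all feasible $\pi$,
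\begin{equation}
\sum_a\E(\sigma_a^2w_a^2\pi_a)\le\sum_a\E(\sigma_a^2w_a^2\pi_a^\zeta)\le\sum_a\E(\sigma_a^2w_a).
\label{eq:foc}
\end{equation}

Take the scores $\psi_X=d-\Delta$ and $\psi_a(x,y)=2(2a-1)w_a(x)\{y-q_a(x)\}$. Put $j_a(x)=\E\{\psi_a^2(X,Y^a)\mid X=x\}$ and
\[
\dot\Delta=\E(\psi_Xd)+\sum_a(2a-1)\E\{\psi_a(X,Y^a)Y^a\},
\qquad
I(\pi)=\E\psi_X^2+\frac12\sum_a\E(\pi_aj_a).
\]
Then $\dot\Delta=v$, and $I(\pi)\le v$ for feasible $\pi$ by \eqref{eq:foc}. Truncate the scores and recenter them, conditionally on $X$ in the case of $\psi_a$. This approximates them in $L^2$. Since $\pi_a\le1$, we obtain bounded scores with $\dot\Delta\ge v-\zeta$ and $I(\pi)\le v+\zeta$ for all feasible $\pi$. Define $P^t$ by multiplying the law of $X$ by $1+t\psi_X$ and the conditional law of $Y^a$ by $1+t\psi_a$. Then $d\Delta(P^t)/dt=\dot\Delta+O(|t|)$.

By Lemma~\ref{lem:fresh}, the unblinded data, including the random numbers, have likelihood ratio
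\[
\prod_i\{1+t\psi_X(X_i)\}\{1+t\psi_{A_i}(W_i)\}^{R_i}.
\]
The outcome scores are martingale differences in the order of measurement. The Fisher information is therefore
\[
J_n(t)=n\E\psi_X^2+\E_t\sum_iR_ij_{A_i}(X_i)+O(n|t|),
\]
uniformly over designs.

We now construct a block rule. Place the given block at a uniformly chosen position in the trial, simulate the other blocks from $P^t$, and run the design. If the given block comes from $P^t$, this rule measures an expected fraction at most $\rho$, and its expected block average of $R_ij_{A_i}(X_i)$ equals $n^{-1}\E_t\sum_{i\le n}R_ij_{A_i}(X_i)$. If the block comes from $P$, both quantities change by $O(|t|)$, because $b$ is fixed. Discarding the block with probability $O(|t|)$ makes the rule feasible under $P$. Hence $J_n(t)\le n\{v+\zeta+O(|t|)\}$.

The van Trees inequality \citep{Gill1995} bounds the Bayes risk below by the squared prior mean of $d\Delta(P^t)/dt$, divided by the sum of the prior mean of $J_n$ and the information of the prior. A fixed smooth prior rescaled to $[-h/\sqrt n,h/\sqrt n]$ has information $C_0n/h^2$. The limit inferior in the theorem is thus at least $(v-\zeta)^2/(v+\zeta+C_0h^{-2})$. Let $h\to\infty$ and take $\zeta$ small enough.
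\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}(ii)]
Let $\mathcal R$ be the class of rules in step~4, before the budget constraint is imposed. It is generated by mixtures of finitely many deterministic rules, so the minimum in that step exists. Write $V(r;Q)$ and $\rho(r;Q)$ for the variance \eqref{eq:V} and the expected fraction of a rule $r$ under a pair of laws $Q$. Let $P^{[k]}$ be the pair of laws of the rounded data.

\emph{The fitted rule.} The parameter set in step~3 is compact, and \eqref{eq:pairlaw} is continuous and identifies the pair up to exchange. So $\widehat P\to P^{[k]}$ in probability, up to exchange of the arms. Both $V(r;Q)$ and $\rho(r;Q)$ are invariant under exchange. They are also continuous in $Q$, uniformly over $r\in\mathcal R$. Indeed, $\pi_a(x)$ times the probability of stratum $x$ is the expectation of a uniformly bounded function of one block. Moreover $\pi_a\ge\zeta$, so strata of vanishing probability make a vanishing contribution. The fitted rule $\widehat r$ therefore satisfies
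\begin{equation}
\rho(\widehat r;P^{[k]})\le\rho-\zeta+o_p(1),
\qquad
V(\widehat r;P^{[k]})\le V(r;P^{[k]})+o_p(1)
\label{eq:fitted}
\end{equation}
for each fixed $r\in\mathcal R$ with $\rho(r;P^{[k]})<\rho-\zeta$. By Chebyshev's inequality, the cap in step~1 is reached with probability tending to zero, and we ignore it below.

\emph{The limit law.} Condition on the initial blocks. The other blocks are then independent and identically distributed. Let $q_a^\circ$, $d^\circ$, and $V^\circ$ be defined from the laws of $([X],Y^a)$, and let $p_x=\Prb([X]=x)$. Chebyshev's inequality gives $n_{ax}/n-p_x\pi_a(x)/2\to0$ in probability, where $\pi$ belongs to $\widehat r$. By Lemma~\ref{lem:fresh}, the measured residuals are martingale differences, so their sum in each arm and stratum is $O_p(\sqrt n)$. It follows that
\[
\widehat\Delta-\Delta=\frac1n\sum_i\left[d^\circ([X_i])-\Delta+
\frac{2S_iR_i\{Y_i-q^\circ_{A_i}([X_i])\}}{\pi_{A_i}([X_i])}\right]+o_p(n^{-1/2}),
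\]
where the sum omits the initial blocks. By the same lemma, each block contributes mean zero and variance $bV^\circ(\widehat r)\ge4b\,\E s>0$. The contribution is bounded by a constant multiple of $1+\sum|Y_i|$, summed over the block, whatever the fitted rule. The Lindeberg condition follows. The same envelope and the weak law for uniformly integrable arrays show that the $\widehat\sigma_{ax}^2$ are consistent. Thus $n\,\se^2-V^\circ(\widehat r)\to0$ in probability, and the studentized estimator is asymptotically standard normal.

\emph{Approximation of $V_b^*$.} Take a feasible rule $r_0$ with $V(r_0;P)\le V_b^*+\eta/4$. Let $r_1$ measure everything with probability $\zeta$, follow $r_0$ with probability $1-3\zeta/\rho$, and otherwise measure nothing. Then $\rho(r_1;P)\le\rho-2\zeta$, and for small $\zeta$,
\[
V(r_1;P)\le\frac{V(r_0;P)}{1-3\zeta/\rho}\le V_b^*+\frac\eta2.
\]
The rule $r_0$ is described by finitely many decision probabilities, one for each ordered list of measured participants and each next action. Each is a function of the baseline variables and the outcomes on that list. Replace it by its conditional expectation under $M^{\otimes b}$ given the rounded values of its arguments, and let $r_1^k\in\mathcal R$ be the resulting version of $r_1$.

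By martingale convergence, the decision probabilities converge in $L^1(M^{\otimes b})$ as $k\to\infty$. Given the assignments, the block has density at most $2^b$ with respect to $M^{\otimes b}$. Hence $r_1^k$ and $r_1$ can be coupled to agree with probability tending to one, and their inclusion probabilities converge in $L^1$. Since $[Y^a]\to Y^a$ in $L^2$, the conditional means under $P^{[k]}$ converge in $L^2$ and the conditional variances converge in $L^1$. Using $\pi_a\ge\zeta$, we obtain
\[
V(r_1^k;P^{[k]})\to V(r_1;P),\qquad
\rho(r_1^k;P^{[k]})\to\rho(r_1;P),\qquad
\sup_{r\in\mathcal R}|V^\circ(r)-V(r;P^{[k]})|\to0.
\]
For large $k$, applying \eqref{eq:fitted} with $r=r_1^k$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reach}]
If $\lambda=0$, the blinded data are independent of the assignments and both parts are immediate. Otherwise put $L=b\ell_b$. Write $Z=Z'+Z''$, where $Z'$ and $Z''$ are the centered versions of $Z\ind(|Z|\le L)$ and $Z\ind(|Z|>L)$. By \eqref{eq:ell}, $b\,\E Z'^2\le L^2$ and $b\,\E|Z''|\le2L$. Suppose that $Z_1,\dots,Z_l$ are independent copies of $Z$ with $l\le b$, and that $g_j$ is a complex function of $Z_1,\dots,Z_{j-1}$ with $\E|g_j|^2\le h^2$. Orthogonality for the $Z'$ terms and the triangle inequality for the $Z''$ terms give
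\begin{equation}
\E\Bigl|\sum_{j\le l}g_jZ_j\Bigr|\le3Lh.
\label{eq:klass}
\end{equation}

(i) Let $m_i=\E\{S_i\mid(W_j)_{j\ne i}\}$. The variable $X_i$ is independent of $S_i$ and $(W_j)_{j\ne i}$ jointly. By Lemma~\ref{lem:fresh} and exchangeability,
\[
|\delta(x)|=\Bigl|\frac1b\sum_i\E(R_iS_i\mid X_i=x)\Bigr|
=\Bigl|\frac1b\sum_i\E(R_im_i\mid X_i=x)\Bigr|\le\E|m_b|.
\]
Given the assignments, $(W_j)_{j<b}$ has density $\prod_{j<b}(1+S_jZ_j)$ with respect to $M^{\otimes(b-1)}$. Therefore
\[
\E|m_b|=\widetilde\E\,\Bigl|\E_S\Bigl\{S_b\prod_{j<b}(1+S_jZ_j)\Bigr\}\Bigr|,
\]
where the $Z_j$ are independent under $\widetilde\E$ and $\E_S$ averages over balanced assignments.

Let $\Theta$ be a uniform angle and $a_b=2^{-b}\binom b{b/2}\ge(2b)^{-1/2}$. The indicator of balance is $\E_\Theta\exp(\ii\Theta\sum_jS_j)$. Averaging over independent signs shows that the inner expectation equals
\[
a_b^{-1}\,\E_\Theta\Bigl\{\ii\sin\Theta\prod_{j<b}(\cos\Theta+\ii Z_j\sin\Theta)\Bigr\}.
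\]
By telescoping, the product is $\cos^{b-1}\Theta+\ii\sin\Theta\sum_{j<b}g_jZ_j$, where
\[
g_j=\cos^{b-1-j}\Theta\prod_{l<j}(\cos\Theta+\ii Z_l\sin\Theta),
\qquad
\widetilde\E|g_j|^2\le\{1-(1-\lambda)\sin^2\Theta\}^{b-2}.
\]
The term $\cos^{b-1}\Theta$ contributes zero by symmetry. From \eqref{eq:klass},
\[
\E|m_b|\le3L\sqrt{2b}\;\E_\Theta\left[\sin^2\Theta\,\exp\{-(b-2)(1-\lambda)\sin^2\Theta/2\}\right].
\]
The last expectation is at most a universal constant times $\{b(1-\lambda)\}^{-3/2}$. This is trivial for $b=2$. For $b\ge4$ it follows from $b-2\ge b/2$ and from $x/2\le\sin x\le x$ on the first quadrant. Since $L=b\ell_b$, part (i) follows.

(ii) Let $F(u)$ be $u/(24L)$ clipped to $[-1,1]$, and let $\xi_0=F(Z_1+\dots+Z_{b/2})$. Generate the assignments by choosing a uniform perfect matching of the block and giving opposite signs within each matched pair, with independent fair orientations. Condition on the matching, and let $J$ be the partner of $b$.

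If $J>b/2$, then $S_b$ is independent of $\xi_0$. If $J\le b/2$, put $U=\sum_{j\le b/2,\,j\ne J}Z_j$. Then $S_b=-S_J$, and $(S_J,W_J)$ is independent of $U$. The conditional expectation of $-S_b\xi_0$ is therefore
\[
\E\{Z_JF(U+Z_J)\}=\E[Z_J\{F(U+Z_J)-F(U)\}].
\]
The last integrand is nonnegative, and it is at least $\min(|Z_J|,Z_J^2/L)/24$ when $|U|\le12L$. Split $U$ into two sums, each containing at most one member of every matched pair. Each is a sum of independent copies of $Z$, so $\E|U|\le6L$ by \eqref{eq:klass}, and $\Prb(|U|\le12L)\ge1/2$. By \eqref{eq:ell}, the conditional expectation is at least $\ell_b/48$. Since $\Prb(J\le b/2)\ge1/2$, the variable $\xi=(\E\xi_0-\xi_0)/2$ satisfies, unconditionally,
\[
|\xi|\le1,\qquad\E\xi=0,\qquad\omega:=\E(\xi S_j)\ge\ell_b/192\quad\text{for all }j>b/2.
\]

Put $c=1/768$ and $h(x)=4\delta(x)/(\epsilon\omega)$, so that $|h|\le1$. With probability $\epsilon$, measure the first half of the block and then measure each $j>b/2$ with probability $\{1+\xi h(X_j)\}/2$. This branch has inclusion probabilities $3/4\pm h\omega/4=3/4\pm\delta/\epsilon$. Otherwise, sample independently with probability $(\bar\pi-3\epsilon/4)/(1-\epsilon)\in[0,1]$. The mixture has inclusion probabilities $\bar\pi\pm\delta$.
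\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
Substituting $\sigma_a=K_T\pi_a^T/\rho$ in \eqref{eq:V} gives
\[
V(\pi)-V_T^*=\frac{2K_T^2}{\rho^2}\left\{\sum_a\E\frac{(\pi_a-\pi_a^T)^2}{\pi_a}+2(\rho-\E\bar\pi)\right\}.
\]
Let $\delta^T=(\pi_1^T-\pi_0^T)/2=\rho(\sigma_1-\sigma_0)/(2K_T)$. For feasible $\pi$, the expression in braces is at least $2\E(\delta-\delta^T)^2$, because $\pi_a\le1$. By Proposition~\ref{prop:reach}(i), this is at least $2\E(|\delta^T|-\ell_b^+)_+^2$. Conversely, take $\bar\pi=(\pi_0^T+\pi_1^T)/2$ and let $\delta$ be $\delta^T$ clipped to $[-\ell_b^-,\ell_b^-]$. This pair is feasible by Proposition~\ref{prop:reach}(ii) and has $\pi_a\ge\epsilon$. For it, the expression in braces is at most $2\epsilon^{-1}\E(|\delta^T|-\ell_b^-)_+^2$. This proves \eqref{eq:soft}.

For \eqref{eq:gain}, write $p=\pi^S$ and note that $\Lambda=4s/p^2=4K_S^2/\rho^2$ is constant. We have $\sigma_1^2=s(1+\gamma)$, $\sigma_0^2=s(1-\gamma)$, and $1/u=1/p-(u-p)/p^2+(u-p)^2/(p^2u)$. Hence
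\[
\frac{V_S^*-V(\pi)}\Lambda=\E\bar\pi-\rho+\E(\gamma\delta-\mathcal Q),
\qquad
\mathcal Q=\frac{(1+\gamma)(\pi_1-p)^2}{2\pi_1}+\frac{(1-\gamma)(\pi_0-p)^2}{2\pi_0}.
\]
The bound $\pi_a\le1$ and the Cauchy--Schwarz inequality give $\mathcal Q\ge(1-\gamma^2)\delta^2$. If $|\gamma|<1/2$, maximizing over $\delta$ gives $\gamma\delta-\mathcal Q\le\gamma^2/3$. If $|\gamma|\ge1/2$, then $\gamma\delta\le\gamma^2$ because $|\delta|\le1/2$. In both cases $\gamma\delta\le|\gamma|\ell_b^+$ as well. Thus $\gamma\delta-\mathcal Q\le\min(\gamma^2,|\gamma|\ell_b^+)$, which gives the upper bound.

For the lower bound take $\bar\pi=p$ and $\delta=c\epsilon\operatorname{sign}(\gamma)\min(|\gamma|,\ell_b)$. This pair is feasible and has $\pi_a\ge\epsilon/2$. Therefore $\mathcal Q\le2\delta^2/\epsilon\le2c\gamma\delta\le\gamma\delta/2$, and $V_S^*-V(\pi)\ge\Lambda\E(\gamma\delta)/2=c\epsilon H_b/2$.
\end{proof}

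\begin{proof}[Proof of Corollary~\ref{cor:free}]
If $G_\sigma>0$, then $\E|\gamma|>0$. Hence $P_0\ne P_1$, $\ell_b>0$, and $H_b>0$. For large $b$ we have $\ell_b=\sqrt{\lambda/b}$, and $H_b/\ell_b\to4K_S^2\E|\gamma|/\rho^2$ by monotone convergence. Part (i) follows from \eqref{eq:gain}. Part (ii) follows from \eqref{eq:soft}, since $\pi_1^T-\pi_0^T=\rho(\sigma_1-\sigma_0)/K_T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:recorded}]
Let $m=m_b$ be as in the proof of Proposition~\ref{prop:reach}. We first show that
\begin{equation}
\E m^2\le\frac{2\lambda}{(b-1)(1-\lambda)}.
\label{eq:m2}
\end{equation}
We use comparison with an erasure channel, an idea taken from the theory of strong data processing \citep{Polyanskiy2017}. If a sign $S$ has prior mean $\mu\in(-1,1)$ and $W$ is drawn from the corresponding arm, Bayes' rule and the Cauchy--Schwarz inequality give
\[
\frac{\E\Var(S\mid W)}{\Var S}=\int\frac{1-z^2}{1+\mu z}\,dM
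\ge\frac{(1-\lambda)^2}{1-\lambda-\mu\int z^3dM}\ge\frac{1-\lambda}{1+\lambda}.
\]
The last step uses $|\int z^3dM|\le\lambda-\lambda^2$, which follows from $\int(1\mp z)(z\pm\lambda)^2dM\ge0$. Thus $\Var\{\E(S\mid W)\}\le\chi\Var S$ for every prior, where $\chi=2\lambda/(1+\lambda)$. Equality holds for an observation that reveals $S$ with probability $\chi$ and otherwise reveals nothing.

Replace $W_1,\dots,W_{b-1}$ by such observations, one at a time. Given the other observations, $W_j$ is related to $S_b$ only through $S_j$, and the conditional mean of $S_b$ given $S_j$ is affine in $S_j$. Each replacement can therefore only increase the second moment of the posterior mean of $S_b$. At the end, a binomial$(b-1,\chi)$ number $l$ of signs is revealed. The posterior mean is minus their sum divided by $b-l$, and its second moment given $l$ is $l/\{(b-1)(b-l)\}$. The identity $\binom{b-1}l\frac l{b-l}=\binom{b-1}{l-1}$ gives $\E\{l/(b-l)\}\le\chi/(1-\chi)$. This proves \eqref{eq:m2}.

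The probability $\pi^{(i)}$ is a function of $X_i$, the other $W_j$, and the random numbers. Given these, $\sigma_{A_i}^2(X_i)$ has mean $s(X_i)\{1+\gamma(X_i)m_i\}$, since other blocks carry no information about $S_i$. Because $n^{-1}\sum_i\E\pi^{(i)}\le\rho$, the Cauchy--Schwarz inequality gives
\[
V_{\mathrm{rec}}\ge\Var(d)+\frac{4K_m^2}\rho,
\qquad K_m=\E\sqrt{s(1+\gamma m)},
\]
where $m$ has mean zero and is independent of $X$. For $|u|\le1$,
\[
\sqrt{1+u}\ge1+\frac u2-\frac{u^2}2,
\qquad
\frac{\sqrt{1+u}+\sqrt{1-u}}2\le1-\frac{u^2}8.
\]
Hence $K_S-K_m\le\E(m^2)\E(\sqrt s\,\gamma^2)/2\le4\E(m^2)(K_S-K_T)$. Since $K_m\le K_S\le\sqrt2K_T$,
\[
K_S^2-K_m^2\le8\E(m^2)K_S(K_S-K_T)\le5\E(m^2)(K_S^2-K_T^2).
\]
Multiply by $4/\rho$ and apply \eqref{eq:m2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Additional measurements cannot increase $V$, so we may assume $\E\bar\pi=\rho$. Write $\E\pi_1=\rho(1+\theta)$ and $\E\pi_0=\rho(1-\theta)$. By Jensen's inequality,
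\begin{equation}
V(\pi)-V_T^*\ge\frac1\rho\left\{\frac{2\sigma_1^2}{1+\theta}+\frac{2\sigma_0^2}{1-\theta}-(\sigma_1+\sigma_0)^2\right\}
=\frac{\{\sigma_1-\sigma_0-\theta(\sigma_1+\sigma_0)\}^2}{\rho(1-\theta^2)},
\label{eq:jensen}
\end{equation}
with equality when $\pi_0$ and $\pi_1$ are constant.

Let $e_i=Y_i-f(X_i)$. The pairs $(S_i,e_i)$ in a block are exchangeable and independent of the baseline variables. List them in the order of measurement, followed by the unmeasured pairs. At each step the pairs not yet selected are conditionally exchangeable, so the list has the original law and is independent of the baseline variables and random numbers. Also, $Z_i$ is a function of $e_i$, and the law of $e_i$ given $Z_i$ is the same in both arms. The residuals can thus be regenerated from the $Z_i$ with further random numbers. Every block rule therefore corresponds to a randomized stopping time with $\E\tau=\rho b$ and $\E T_\tau=\rho b\theta$. Conversely, each such stopping time defines a rule with constant inclusion probabilities $\rho(1\pm\theta)$.

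The attainable values of $\theta$ form an interval that contains zero and has upper endpoint $\theta_b$. The first draw has mean zero, so $\E T_\tau\le\E\tau-\Prb(\tau\ge1)$ and $\theta_b\le1-1/b$. The right-hand side of \eqref{eq:jensen} is convex in $\theta$ and vanishes at $\theta^*\ge0$. Its infimum over the interval is its value at $\min(\theta_b,\theta^*)$, which is \eqref{eq:exact}.

For $b=2$, a stopping rule makes the first draw with some probability $u$ and then the second with probability $\varphi(Z_1)$. Since $\E(S_2\mid Z_1)=-Z_1$,
\[
\E\tau=u(1+\E\varphi),\qquad\E T_\tau=-u\,\E(Z\varphi).
\]
If $\rho\le1/2$, every $\varphi$ meets the budget with $u=2\rho/(1+\E\varphi)\le1$. Thus $\theta_2=\sup_\varphi\{-\E(Z\varphi)/(1+\E\varphi)\}$. Equation \eqref{eq:pair} has a unique root $\theta$, because its right-hand side is continuous and nonincreasing. At this root $\E\{(-Z-\theta)\varphi\}\le\theta$, with equality for $\varphi=\ind(Z<-\theta)$. Rearranging gives $\theta_2=\theta$.
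\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
Since $\sigma_1>\sigma_0$, we have $\lambda>0$. Define
\[
u_b(\nu)=\sup_\tau\E\left(\frac{T_\tau}{\sqrt{b\lambda}}-\frac{\nu\tau}b\right).
\]
We first prove that $u_b(\nu)\to v_\lambda(\nu)$ for every real $\nu$.

\emph{The end of the block.} Given the first $j$ assignments and outcomes, $S_{j+1}$ has mean $-T_j/(b-j)$, whose second moment is at most $1/(b-j)$. Restricting $\tau$ to $\tau\le(1-\zeta)b$ therefore changes $u_b(\nu)$ by $O\{(\zeta+b^{-1})^{1/2}\}$. Since $\E|B_t^\lambda|\le(1-t)^{-1/2}$, the restriction $\tau\le1-\zeta$ changes $v_\lambda(\nu)$ by $O(\zeta^{1/2})$. It suffices to prove convergence under these restrictions for fixed $\zeta>0$.

\emph{Reduction to a random walk.} Let the pairs $(S_j,Z_j)$ be independent under $\widetilde\Prb$, with unchanged marginal laws. The block law of the first $j$ pairs has density $\widetilde\Prb(T_b=0\mid T_j)/\widetilde\Prb(T_b=0)$. By the local limit theorem, this is $g(j/b,T_j/\sqrt b)+o(1)$, uniformly in $j\le(1-\zeta)b$ and in $T_j$, where
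\[
g(t,x)=(1-t)^{-1/2}\exp\left\{-\frac{x^2}{2(1-t)}\right\}.
\]
Because $\widetilde\E|T_\tau|\le\sqrt b$, the objective equals $\widetilde\E F(\tau/b,T_\tau/\sqrt b)+o(1)$ uniformly in $\tau$, with $F(t,x)=(x/\sqrt\lambda-\nu t)g(t,x)$. This function is bounded and Lipschitz on $[0,1-\zeta]\times\mathbb R$.

Condition on all the $Z_j$ and on the random numbers, which fixes $\tau$. Under $\widetilde\Prb$, the variables $(S_j-Z_j)/\sqrt b$ are then independent, centered, and bounded by $2/\sqrt b$. Their variances up to time $\tau$ sum to $b^{-1}\sum_{j\le\tau}(1-Z_j^2)=(1-\lambda)\tau/b+o_p(1)$, uniformly in $\tau$. By Lindeberg's theorem, the objective is, uniformly in $\tau$,
\[
\widetilde\E\,\bar F\Bigl(\frac\tau b,\frac1{\sqrt b}\sum_{j\le\tau}Z_j\Bigr)+o(1),
\]
where a Gaussian convolution gives
\[
\bar F(t,y)=\E F\bigl(t,y+\sqrt{(1-\lambda)t}\,B_1\bigr)
=\left\{\frac{(1-t)y}{\sqrt\lambda\,(1-\lambda t)}-\nu t\right\}g(\lambda t,y).
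\]

\emph{The Brownian limit.} The reward $\bar F$ is bounded and uniformly continuous. Rounding $\tau/b$ up to a fixed grid of mesh $h$ changes the rescaled walk by at most $(h+b^{-1})^{1/2}$ in $L^2$. The resulting change in the expected reward tends to zero with $h+b^{-1}$, uniformly in $\tau$, and the same is true for Brownian motion. On a fixed grid the value is given by backward induction. At each step the value functions converge locally uniformly, by the central limit theorem and because they are uniformly bounded and equicontinuous. Hence the optimal value converges to $\sup_\tau\E\bar F(\tau,y_\tau)$, where $y_t=B_{\lambda t}$.

The martingale $g(\lambda t,y_t)$ is the density that turns $y_t$ into a standard Brownian bridge evaluated at time $\lambda t$. Under the new law, $-y_t/\{\sqrt\lambda(1-\lambda t)\}$ is distributed as the process $B^\lambda$. The limit is therefore $\sup_\tau\E\{-(1-\tau)B_\tau^\lambda-\nu\tau\}$. Integration by parts and optional stopping give
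\begin{equation}
\E\int_0^\tau(B_t^\lambda-\nu)\,dt=\E\{-(1-\tau)B_\tau^\lambda-\nu\tau\}
=\E\{(1-\tau)(\nu-B_\tau^\lambda)\}-\nu.
\label{eq:parts}
\end{equation}
This proves $u_b\to v_\lambda$. By dominated convergence, \eqref{eq:parts} extends to all $\tau\le1$, with $(1-t)B_t^\lambda$ read as zero at $t=1$.

\emph{The budget.} Mixing stopping rules shows that $\rho\theta_b(\rho)$ is concave in $\rho$. Concave duality gives
\[
\rho\,\theta_b(\rho)\sqrt{b/\lambda}=\inf_\nu\{u_b(\nu)+\nu\rho\}.
\]
The functions $u_b$ and $v_\lambda$ are 1-Lipschitz. They are at least $\max(0,-\nu)$, as is seen by stopping at either end of the block. The expression in braces is thus at least $|\nu|\min(\rho,1-\rho)$, and the infima may be restricted to a common compact set, on which convergence is uniform. Hence $\theta_b(\rho)\sqrt{b/\lambda}\to\kappa(\lambda,\rho)$. Expanding \eqref{eq:exact} at $\theta_b=0$ gives the formula for $G_\sigma-\Gamma_b$.

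\emph{The constant.} The variance rate of $B^\lambda$ is $(1-\lambda t)^{-2}$, which increases with $\lambda$. For $\lambda'>\lambda$ we can therefore write $B^{\lambda'}$ as $B^\lambda$ plus an independent centered Gaussian martingale. A stopping time of $B^\lambda$ earns the same expected reward for both processes. The increments of $B^{\lambda'}$ are independent of the joint past, so allowing stopping times of the joint filtration does not change $v_{\lambda'}$. Thus $v_\lambda\le v_{\lambda'}$, and $\kappa$ is nondecreasing in $\lambda$.

For $\lambda=1$, the process $(1-t)(\nu-B_t^1)$ is a Brownian bridge from $\nu$ to zero. Its optimal stopping value is $(1-\alpha^2)\Phi(\nu)/\phi(\nu)>\nu$ for $\nu<\alpha$, and it is $\nu$ otherwise \citep{Shepp1969,Ekstrom2009}. With \eqref{eq:parts}, this gives $v_1$.

For $\lambda=0$ we verify the solution by the method of \citet{Beibel1997}. The function $\Psi(x)-x\Psi'(x)=2\{(1-x^2)\phi(x)-x^3\Phi(x)\}$ is strictly decreasing for $x>0$ and vanishes at $\beta$. So $\beta$ is the unique maximizer of $x/\Psi(x)$. With $x_t=\nu-B_t$, it follows that
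\[
(1-t)x_t\le\frac\beta{\Psi(\beta)}(1-t)^{3/2}\Psi\left(\frac{x_t}{\sqrt{1-t}}\right)
=\frac\beta{\Psi(\beta)}\E\{(x_1)_+^3\mid x_t\}.
\]
The right-hand side is a martingale on $[0,1]$ with mean $\beta\Psi(\nu)/\Psi(\beta)$. For $\nu\le\beta$, equality holds when $x_t$ first reaches $\beta\sqrt{1-t}$. If this does not happen before time one, then $x_1\le0$ and both sides vanish at time one. This gives $v_0(\nu)$ for $\nu\le\beta$. It vanishes for larger $\nu$, because it is nonnegative and nonincreasing and $v_0(\beta)=0$.

Finally, $v_0(\nu)+\nu\rho$ is continuous, positive at $\nu=0$, and at least $|\nu|\min(\rho,1-\rho)$. Hence $\kappa(\lambda,\rho)\ge\kappa(0,\rho)>0$. As $\rho\downarrow0$, $\kappa(\lambda,\rho)$ increases to the smallest zero of $v_\lambda$, which is $\beta$ for $\lambda=0$ and $\alpha$ for $\lambda=1$.
\end{proof}

\end{document}
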